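\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\real{\mathbf{R}}
\def\cK{\mathcal{K}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\eps{\varepsilon}

\begin{document}
\title{Delayed Normalization in Any Dimension:\\ Recovering Small Blurs from Smoothed Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy of total variation blind deconvolution is minimized by the no-blur solution, yet alternating algorithms built on it often find the true blur. Perrone and Favaro attributed this to the delayed normalization of the kernel, and analyzed it for a 1D step and a blur with three taps. We prove a recovery theorem in every dimension and for blurs of any shape. The sharp image is any bounded function of bounded variation whose edges have finite length and enough directions (in the plane, infinitely many). The algorithm compares gradients smoothed at a scale larger than the blur, keeps the kernel nonnegative and centered, delays its normalization, and lowers the regularization weight geometrically. For any prescribed relative accuracy, there are parameters, depending on the image, with which it recovers every sufficiently small blur under sufficiently small noise, from every initial kernel. For blurs with finitely many taps, the error decreases geometrically down to a floor set by the noise and the blur size. If the normalization is not delayed, the same algorithm never leaves the no-blur solution. We also show that the condition on the edge directions is necessary in this noise model.
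\end{abstract}

\bigskip
In blind deconvolution one observes a blurry image and looks for both the sharp image and the blur. A classical method fits the two unknowns in turn, with total variation as the image prior \cite{CW}. Blurring never increases total variation, so the energy of this method prefers to explain the data with no blur at all \cite{Levin,BVG}. In practice the method nevertheless works.

Perrone and Favaro \cite{PF} located the reason in a detail of the implementation. The kernel is first estimated with a free mass, and only then rescaled to mass one. They called this scheme \emph{projected alternating minimization} (PAM). Their analysis concerns a single 1D step blurred with three taps. For a suitable regularization weight, the image step returns a sharp step of lower contrast, and the free mass of the kernel absorbs the loss. Whether PAM converges in general was left open, as Ravi \emph{et al.} also point out \cite{RMS}.

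The 1D argument does not carry over to images. Edges of different strength and orientation lose different fractions of their contrast, and one scale factor cannot restore them all. Total variation also acts on corners, junctions and shading. Finally, each edge must be sharpened at a position that agrees with all the others. There is no reason to expect a single iteration to be exact, so one has to control the whole trajectory of an algorithm that does not descend its own energy.

In this paper we obtain such control for a version of PAM that works on smoothed gradients and delays only the normalization. We assume that the edges of the image have finite length and enough directions, and that the blur radius and the noise are small. With parameters that depend on the image and on the desired accuracy, PAM then recovers every blur from every initial kernel (Theorem~\ref{the:main}). The image may have junctions, shading and arbitrary contrasts. The blur need not be symmetric, invertible or incoherent. If it has finitely many taps, the filter and the rate at which the weight is lowered do not depend on the accuracy (Theorem~\ref{the:taps}). Without the delay, the same iteration stays at the no-blur solution forever (Theorem~\ref{the:am}).

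\section{Blur Model and Priors}
We work on $\real^d$, $d\ge1$, with the model
\begin{equation}
f=k_0\ast u_0+n,\qquad n\in L^2(\real^d).
\end{equation}
The blur $k_0$ belongs to the set $\cK$ of probability measures that are supported in the closed ball of radius $r$ about the origin and have centroid $0$. Fixing the centroid removes the shift ambiguity between image and blur. The Dirac delta $\delta\in\cK$ is the \emph{no-blur} kernel.

We write $\|g\|_1$ for the total mass of a vector measure $g$, computed with the Euclidean norm. The image prior is the isotropic total variation $\|Du\|_1$. We denote by $\cG$ the space of finite vector measures that are distributional gradients.

Let $\cH$ be the $(d-1)$-dimensional Hausdorff measure. A function of bounded variation has a jump set $\Gamma$, its \emph{edges}. On $\Gamma$ it has a contrast $j>0$ and a unit normal $\nu$ that points to the brighter side \cite{AFP}. We define its \emph{orientation measure} $\mu$ on the unit sphere by
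\begin{equation}
\int\psi\,d\mu=\int_\Gamma\psi(\nu(x))\,j(x)^2\,d\cH(x).
\end{equation}
Unless we say otherwise, $\Gamma$, $j$, $\nu$ and $\mu$ refer to $u_0$. We use two assumptions.
\begin{itemize}
\item[(E)] $u_0\in BV(\real^d)\cap L^\infty(\real^d)$ and $0<\cH(\Gamma)<\infty$.
\item[(D)] No nonzero homogeneous polynomial vanishes $\mu$-almost everywhere.
\end{itemize}
In 1D, (D) follows from (E). In 2D, it says that $\mu$ is not carried by finitely many directions. One smooth curved piece of edge is enough.

\section{Prior Work}
The preference of the joint energy for the no-blur solution was shown by Levin \emph{et al.} \cite{Levin} and by Benichoux \emph{et al.} \cite{BVG}. Several authors have studied other energies that can favor sharp images, through the image prior \cite{WZ,CL} or through the norm that fixes the scale of the kernel \cite{JRF,Zhang}. Ravi \emph{et al.} \cite{RMS} study the convergence of mirror descent on the total variation energy. Their guarantee concerns local minimizers of that energy and does not bound the distance to $k_0$.

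Recovery theorems are available for other signal models. Some assume random subspaces \cite{ARR,PE}. Kuo \emph{et al.} \cite{Kuo} treat random sparse signals and kernels with incoherent shifts, and note that this leaves out the smooth blurs of imaging. Their last stage is an alternating minimization with a geometrically decreasing weight, started near the true kernel. Sun and Donoho \cite{SD} treat random sparse signals, given an invertible kernel and a rough estimate of it. We know of no earlier theorem showing that PAM, started at $\delta$, approaches a general blur of a general 2D image.

Our proof uses several known ideas. A blurred straight edge displays a projection of the kernel. Cho \emph{et al.} \cite{Radon} built an estimator on this fact, with the projections aligned at their centroids. The role of predicted edges in kernel estimation is also studied in \cite{JSK,KBF}. Condition (D) is of the kind found in the sharp Cram\'er--Wold theorem \cite{CFR}. Poliakovsky \cite{Pol} showed that suitably scaled quadratic energies see only the jumps of a $BV$ function, and our Lemma~\ref{lem:edge} is a Fourier form of this fact. Dual certificates are a standard tool in non-blind regularization \cite{BO}. Our contribution is a certificate that depends on the current kernel error, together with a proof that it forces PAM to reduce this error.

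\section{Problem Formulation}
Perrone and Favaro consider data terms on the intensities and on their derivatives. We use derivatives at a coarse scale. Fix a width $s>0$ and a cutoff $\Omega\ge1$. For a vector field $g$ with Fourier transform $\hat g(\omega)=\int e^{-\mathrm{i}\omega\cdot x}\,dg(x)$, let
\begin{equation}\label{eq:norm}
\|g\|^2=\frac{s}{(2\pi)^d}\int_{s|\omega|\le\Omega}e^{-s^2|\omega|^2}\,|\hat g(\omega)|^2\,d\omega,
\end{equation}
and let $\langle\cdot,\cdot\rangle$ be the associated inner product. This is the $L^2$ norm after Gaussian smoothing and removal of the highest frequencies, as on a level of an image pyramid. The factor $s$ keeps the energy of an edge of order one as $s\to0$. The energy is
\begin{equation}\label{eq:energy}
\tfrac12\|k\ast g-Df\|^2+\lambda\|g\|_1,\qquad g=Du\in\cG,\quad k\in\cK.
\end{equation}
We tie the width of the filter to the radius of the kernel window by
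\[
s=r/R,\qquad 0<R\le1,\qquad \theta\doteq(\Omega R)^2 .
\]
The algorithms are always run with $\theta\le1/2$. Every $k\in\cK$ has mass one and centroid zero, so $|\hat k(\omega)-1|\le r^2|\omega|^2/2$. Hence, for $k,k'\in\cK$,
\begin{equation}\label{eq:theta}
\|k\ast g\|\le\|g\|,\qquad \|k\ast g-k'\ast g\|\le\theta\|g\|.
\end{equation}

\subsection{Error Measures and Notation}
We state the results in the Wasserstein distance $W_1(k,k_0)=\sup\int\psi\,d(k-k_0)$, where $\psi$ ranges over $1$-Lipschitz functions. The no-blur kernel has error at most $r$, so the quantity of interest is the relative error $W_1/r$. We write $k_\nu$ for the projection of $k$ under $y\mapsto y\cdot\nu$.

The proofs use three more measures of the error $\kappa=k-k_0$. Let $g_0=Du_0$, and let $\Pi$ be the orthogonal projection onto the complement of $g_0$. The first is the error up to a change of scale,
\begin{equation}
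e(k)=\|\Pi(\kappa\ast g_0)\|.
\end{equation}
The second collects the moments of $\kappa$ along the edge normals, up to an order $N$:
\begin{equation}
m_i(\nu)=\int(y\cdot\nu/s)^i\,d\kappa(y),\qquad M(\kappa)=\sum_{i=2}^N\|m_i\|_{L^2(\mu)}.
\end{equation}
Note that $m_0=m_1=0$. The third is
\begin{equation}
[\kappa]=\sup\Big\{\int\psi(y/r)\,d\kappa(y)\;:\;|\nabla^2\psi|\le1\text{ on the unit ball}\Big\}.
\end{equation}
Taylor's formula gives $[\kappa]\le1$. Mollifying a Lipschitz function at scale $[\kappa]^{1/2}$ gives
\begin{equation}\label{eq:w1}
W_1(k,k_0)\le C_d\,r\,[\kappa]^{1/2}.
\end{equation}

\section{Analysis of Total Variation Blind Deconvolution}
In Section~\ref{sec:am} we check that smoothing does not remove the no-blur solution from the energy. In Section~\ref{sec:pam} we define the algorithm with delayed normalization. Its image step has no closed form, and in Section~\ref{sec:cert} we give a dual certificate to use instead. In Section~\ref{sec:apam} we deduce the recovery theorems, and in Section~\ref{sec:deg} we show that (D) cannot be dropped. The longer proofs are in the appendix.

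\subsection{Analysis of the Alternating Minimization (AM) Algorithm}\label{sec:am}
Given $k^t\in\cK$ and a weight $\lambda_t>0$, the image step is
\begin{equation}\label{eq:ustep}
g^{t+1}\in\arg\min_{g\in\cG}\ \tfrac12\|k^t\ast g-Df\|^2+\lambda_t\|g\|_1 .
\end{equation}
A minimizer exists by weak-$*$ compactness. The AM algorithm then minimizes $\|k\ast g^{t+1}-Df\|$ over $k\in\cK$. In both algorithms of this paper, the kernel is left unchanged if $g^{t+1}=0$. All results hold for any choice among the minimizers.

The optimality condition of \eqref{eq:ustep} has a standard consequence. With $k=k^t$, $g=g^{t+1}$ and $\lambda=\lambda_t$, every $g'\in\cG$ satisfies
\begin{equation}\label{eq:three}
\|k\ast(g-g')\|^2+\|k\ast g-Df\|^2+2\lambda\|g\|_1\le\|k\ast g'-Df\|^2+2\lambda\|g'\|_1 .
\end{equation}
Taking $g'=0$ shows that $g\neq0$ implies $\|k\ast g-Df\|<\|Df\|$, and in particular $\|g\|>0$.

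\begin{theorem}\label{the:am}
For any data and any weights $\lambda_t>0$, the AM algorithm started at $k^0=\delta$ has $k^t=\delta$ for all $t$.
\end{theorem}
\begin{IEEEproof}
We follow the argument of \cite{BVG,PF}. Let $k^t=\delta$ and $g=g^{t+1}\ne0$. For $k\in\cK$, the field $g'=k\ast g$ lies in $\cG$ and $\|g'\|_1\le\|g\|_1$. By \eqref{eq:three},
\[
\|k\ast g-Df\|^2\ge\|g-Df\|^2+\|k\ast g-g\|^2 .
\]
So $\delta$ is a minimizer, and any minimizer has $\hat k=1$ on a nonempty open set. Since $\hat k$ is analytic, $k=\delta$.
\end{IEEEproof}

\subsection{The Projected Alternating Minimization (PAM) Algorithm}\label{sec:pam}
We keep the image step \eqref{eq:ustep}, free the mass of the kernel, and normalize afterwards:
\begin{equation}\label{eq:kstep}
k^{t+1/2}\in\arg\min_{k\in\real_+\cK}\|k\ast g^{t+1}-Df\|,\qquad
k^{t+1}=\frac{k^{t+1/2}}{\|k^{t+1/2}\|_1}.
\end{equation}
Here $\real_+\cK$ is the convex cone of nonnegative multiples of elements of $\cK$. If $g^{t+1}\ne0$, a minimizer exists by \eqref{eq:theta} and compactness. It is nonzero because $k^t$ fits the data better than $0$ does. As in the implementation of \cite{PF}, the weight decreases geometrically:
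\begin{equation}\label{eq:sched}
\lambda_t=\max\{q^t\lambda_{\rm init},\lambda_{\min}\},\qquad 0<q<1,\quad\lambda_{\rm init}\ge\theta .
\end{equation}
From now on, PAM means \eqref{eq:ustep}, \eqref{eq:kstep} and \eqref{eq:sched}, with any $\lambda_{\rm init}\ge\theta$. The scheme in \cite{PF} also delays positivity. We delay only the normalization, which is therefore the only difference from AM.

\subsection{Existence of a Dual Certificate}\label{sec:cert}
A linear functional that lies below the total variation and nearly touches it at one image limits how much the image step can gain by leaving that image. The next proposition says that such a functional can be chosen to detect any given kernel error, once the component along $g_0$ is removed.

\begin{proposition}\label{pro:cert}
Let $u_0$ satisfy (E) and let $N\ge2$ be even. There are constants $\Omega\ge1$ and $0<c_0\le1\le C_0$, depending only on $u_0$ and $N$, with the following property. For every $\eta>0$ there is $s_0>0$ such that, for $s\le s_0$ and $R\le1$, we have $1/C_0\le\|g_0\|\le C_0$, and there is $g_*\in\cG$ with $\|g_*-g_0\|\le\eta$. Moreover, for all $k,k_0\in\cK$, with $\kappa=k-k_0$, there is a linear functional $L$ such that $|L(g)|\le C_0\|g\|$ whenever $\|g\|<\infty$, and
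\begin{align}
&L(g)\le\|g\|_1\quad\text{for all }g\in\cG,\qquad L(g_*)\ge\|g_*\|_1-\eta,\label{eq:c1}\\
&L\big(\Pi(\kappa\ast g_0)\big)\le-2c_0\big(\|\kappa\ast g_0\|+M(\kappa)\big)+C_0R^{N+1}[\kappa]+\eta.\label{eq:c2}
\end{align}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:cert}.
\end{IEEEproof}
The field $g_*$ has nearly the same edges as $g_0$. Its shading, which the data term barely sees, is replaced by a shading of nearly minimal total variation.

\subsection{Analysis of the PAM Algorithm}\label{sec:apam}
We show that PAM reduces $e(k)$ as soon as it is a large enough multiple of $\lambda$. As a result, the error follows the weight down.

\begin{proposition}\label{pro:track}
There are $q,\eps_0\in(0,1)$ and $C$, depending only on $c_0$ and $C_0$, for which the following holds. In the setting of Proposition~\ref{pro:cert}, suppose that $\theta\le\eps_0$, that $\|Dn\|\le\eta\le\eps_0\lambda_{\min}$, and that
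\begin{equation}\label{eq:tail}
C_0R^{N+1}[k-k_0]\le c_0M(k-k_0)+\eta\qquad\text{for all }k\in\cK.
\end{equation}
Then, for every $k^0\in\cK$, the PAM iterates satisfy $M(k^t-k_0)\le C\lambda_t$ for all $t\ge0$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:track}.
\end{IEEEproof}

Condition \eqref{eq:tail} always holds with $\eta=C_0R^{N+1}$. This gives our main result.

\begin{theorem}\label{the:main}
Let $u_0$ satisfy (E) and (D), and let $\eps>0$. There are parameters $\Omega,R,q,\lambda_{\min}$ and numbers $\eta,r_0>0$, depending only on $u_0$ and $\eps$, with the following property. For every $r\le r_0$, every blur $k_0\in\cK$, every noise with $\|Dn\|\le\eta$, and every initial kernel $k^0\in\cK$, the PAM iterates satisfy
\begin{equation}\label{eq:main}
W_1(k^t,k_0)\le\eps r\qquad\text{for all $t$ such that }\lambda_t=\lambda_{\min}.
\end{equation}
If only (E) holds, the same is true with $\int W_1(k^t_\nu,(k_0)_\nu)\,d\mu(\nu)$ in place of $W_1(k^t,k_0)$.
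\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The theorem covers the start $k^0=\delta$, and it has no exceptional blurs. For fixed $\lambda_{\rm init}$, the number of iterations does not depend on $r$ or $k_0$.

In \cite{PF} a blur is a finite array of taps. After translation to its centroid, such an array is a measure with finitely many separated atoms. For these blurs the same algorithm satisfies a stronger bound, without knowing where the taps are.

\begin{theorem}\label{the:taps}
Let $u_0$ satisfy (E) and (D), and let $0<\Delta\le1$. There are $\Omega,R,q$ and $C$, depending only on $u_0$ and $\Delta$, such that for every $\lambda_{\min}>0$ there is $r_0>0$ with the following property. Let $r\le r_0$, let $k_0\in\cK$ be supported on points at mutual distance at least $\Delta r$, and let $\|Dn\|\le\lambda_{\min}/C$. Then, for every $k^0\in\cK$, the PAM iterates satisfy
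\begin{equation}
W_1(k^t,k_0)\le C\,r\sqrt{\lambda_t}\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:taps}.
\end{IEEEproof}
For small $r$, a relative error $\eps$ thus takes $O(\log(1/\eps))$ iterations and tolerates noise of order $\eps^2$.

\subsection{Degenerate Images}\label{sec:deg}
When (D) fails, the obstacle lies in the data.

\begin{proposition}\label{pro:nec}
Let $u_0$ satisfy (E) but not (D). There is $c>0$ such that, for any $\Omega$, $R$ and $\eta>0$ and all small $r$, two blurs in $\cK$ at $W_1$ distance $cr$ produce the same $f$ with noises that satisfy $\|Dn\|\le\eta$. Hence no method can guarantee an error of at most $\eps r$ with $\eps<c/2$.
\end{proposition}
\begin{IEEEproof}
Let $P\neq0$ be a real homogeneous polynomial that vanishes $\mu$-almost everywhere. Let $b\ne0$ be a smooth function supported inside the unit ball, and put $\kappa=P(\partial)^2b$. Then $\kappa$ is nonzero, its mass and first moments vanish, and $\hat\kappa$ vanishes on the line $\real\nu$ for $\mu$-almost every $\nu$. Take the uniform probability on the unit ball, and the same measure plus a small multiple of $\kappa$. Dilate both by $r$ to get $k_0,k_0'\in\cK$. By Lemma~\ref{lem:edge}, $\|(k_0-k_0')\ast g_0\|\to0$ as $r\to0$. The two noises are $0$ and $(k_0-k_0')\ast u_0$.
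\end{IEEEproof}

\subsection{Discussion}
Theorems~\ref{the:am} and~\ref{the:main} concern the same energy, data and weights. The first algorithm never moves, and the second approaches the true blur. The delay enters the proof at one point: the kernel step may be compared with a multiple of $k_0$. This is why the projection $\Pi$ is allowed in \eqref{eq:c2}.

The smoothing has a separate role. Consider the unsmoothed 1D derivative model of \cite{PF}, with one step and a uniform blur. Soft thresholding returns a multiple of the blurry derivative, so PAM stays at $\delta$ for every weight. An informal explanation of the difference is that the models of \cite{PF} place a sharpened edge at the largest tap or at a quantile of the blur, whereas a wide filter places it near the mean. The means of the projections of a kernel are always the projections of one point. Their modes and quantiles need not be.

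The results have limits. The blur must be small compared with the filter, and the filter small compared with most features of the image. The constants are not explicit, and we give no rule for choosing the parameters from $f$. Both steps are solved exactly and on all of $\real^d$, so single gradient steps and image borders are not covered. Finally, the theorems concern the kernel. The iterates need not preserve the shading of $u_0$, and the final image should come from a non-blind deconvolution.

\section{Conclusions}
We have shown that delayed normalization makes total variation blind deconvolution succeed well beyond the 1D step. On smoothed gradients, with suitable parameters, it recovers any sufficiently small blur to any prescribed relative accuracy, provided that the noise is small and the edges have finite length and enough directions. The analysis needs no closed form for the image step. It remains open whether a similar guarantee holds when the blur is as wide as the spacing between edges.

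\appendices
\section{Energy of the Edges}
The following lemma is used several times. It says that at small scales the norm \eqref{eq:norm} sees only the edges.

\begin{lemma}\label{lem:edge}
Let $v\in BV(\real^d)\cap L^\infty(\real^d)$ have orientation measure $\mu_v$. As $s\to0$,
\[
\frac{s}{(2\pi)^d}\int_{s|\omega|\le\Omega}F(s\omega)\,e^{-s^2|\omega|^2}|\widehat{Dv}(\omega)|^2\,d\omega
\ \longrightarrow\ \frac1{2\pi}\int\!\!\int_{-\Omega}^{\Omega}F(\xi\nu)\,e^{-\xi^2}\,d\xi\,d\mu_v(\nu),
\]
uniformly for $F$ in any bounded equicontinuous family.
\end{lemma}
\begin{IEEEproof}
Let $\sigma_s$ be the image under $\omega\mapsto s\omega$ of the measure $s(2\pi)^{-d}e^{-s^2|\omega|^2}|\widehat{Dv}|^2d\omega$ on all of $\real^d$. Let $\Phi$ be the Gaussian with $\hat\Phi=e^{-|\omega|^2}$. The Fourier transform of $\sigma_s$ at $y$ equals
\[
\int\big(\nabla\Phi\ast v(x+s\,\cdot)\big)(y)\cdot dDv(x).
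\]
The integrand is bounded by $\|\nabla\Phi\|_{L^1}\|v\|_\infty$. For $|Dv|$-almost every $x$, either $v$ has an approximate limit at $x$ or $x$ is a jump point, and $Dv=j\nu\,\cH$ on the jump set \cite[Ch.~3]{AFP}. In the first case, $v(x+s\,\cdot)$ tends to a constant in $L^1_{\rm loc}$ and the integrand tends to $0$. In the second, it tends to a step, and the integrand tends to $j\nu\,(2\pi)^{-1}\int e^{-\xi^2}\cos(\xi\,y\cdot\nu)\,d\xi$.

By dominated convergence and L\'evy's continuity theorem, $\sigma_s$ converges weakly to the image of $(2\pi)^{-1}e^{-\xi^2}d\xi\,d\mu_v$ under $(\xi,\nu)\mapsto\xi\nu$. This limit gives no mass to the sphere of radius $\Omega$, so the restrictions to the ball converge too. Uniformity follows from the Arzel\`a--Ascoli theorem.
\end{IEEEproof}

\section{Proof of Proposition~\ref{pro:cert}}\label{app:cert}
\begin{IEEEproof}
Put
\[
\phi(\tau)=\frac1{2\pi}\int_{-\Omega}^{\Omega}e^{-\xi^2}\cos(\xi\tau)\,d\xi .
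\]
By Lemma~\ref{lem:edge}, as $s\to0$ and uniformly for $|y|\le1$,
\begin{equation}\label{eq:auto}
\langle\delta_{sy}\ast g_0,g_0\rangle\to\int\phi(y\cdot\nu)\,d\mu .
\end{equation}
The case $y=0$ gives the bounds on $\|g_0\|$.

Let $g_J=j\nu\,\cH|_\Gamma$ be the jump part of $g_0$, and let $j_{\max}=2\|u_0\|_\infty$. Let $\mathcal Z$ be the space of smooth, compactly supported, divergence-free fields. A finite vector measure lies in $\cG$ exactly when it annihilates $\mathcal Z$. Define
\begin{equation}
\gamma=\sup_{z\in\mathcal Z,\ |z|\le1}\int z\cdot dg_J,\qquad T=\|g_J\|_1+\gamma,\qquad\beta=\frac{T}{\phi(0)\|\mu\|_1}.
\end{equation}

\emph{Step 1: the profile across an edge.}
In the space of polynomials of degree at most $N$, fix a complement of those that vanish $\mu$-almost everywhere. Its unit ball $\mathcal A$ for the $L^2(\mu)$ norm is compact. Given $\kappa$, choose $a_2,\dots,a_N\in\mathcal A$ with
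\begin{equation}\label{eq:ai}
\int a_im_i\,d\mu=\|m_i\|_{L^2(\mu)} .
\end{equation}
The construction depends on $\kappa$ only through the $a_i$, and all estimates below are uniform in them.

Let $Q$ be the Taylor polynomial of degree $N$ of $\phi(0)-\phi$ at $0$. For unit $\nu$, set
\begin{equation}
p(\nu,\tau)=\beta Q(\tau)+c_1\sum_{i=2}^Na_i(\nu)\tau^i+C_1\tau^{N+2}.
\end{equation}
The polynomial $\beta Q$ has no constant or linear term. Uniformly in $\Omega\ge1$, its coefficients are bounded and its quadratic coefficient has a positive lower bound. Since $N$ is even, we can fix $c_1>0$ small and then $C_1$ large, independently of $\Omega$, so that
\[
0\le p(\nu,\tau)\le C(\tau^2+\tau^{N+2})\qquad\text{for all }\tau\in\real .
\]

Take a Schwartz function $\chi_0$ with compactly supported Fourier transform and $0\le\chi_0\le1=\chi_0(0)$. Put $\chi(\tau)=1-(1-\chi_0(B\tau))^N$. Then $\chi$ is a Schwartz function, $0\le\chi\le1$, and $\chi=1+O(\tau^{2N})$ at $0$. As $\sup_\tau|\tau|^i\chi(\tau)=O(B^{-i})$, we can fix $B$, independently of $\Omega$, so that
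\begin{equation}\label{eq:small}
0\le j_{\max}\,p(\nu,\tau)\,\chi(\tau)\le1 .
\end{equation}
Let the spectrum of $\chi$ lie in $[-\Omega_1,\Omega_1]$, with $\Omega_1\ge1$. We now fix $\Omega=8\Omega_1$. From here on, implied constants depend only on $u_0$ and $N$.

\emph{Step 2: approximation of the edges.}
Let $0<\eps<1$. The set $\Gamma$ is countably rectifiable with normal $\nu$ \cite[Thm.~3.78]{AFP}, and it has finite measure. By Lusin's theorem there is a compact $K\subset\Gamma$ with $\cH(\Gamma\setminus K)\le\eps$ on which $j$ and $\nu$ are continuous. We can take $K$ to be a finite disjoint union of compact subsets of $C^1$ hypersurfaces with normal $\nu$. Then $\nu(x)\cdot(x'-x)=o(|x'-x|)$ uniformly on $K$. Whitney's extension theorem gives a compactly supported $h\in C^1(\real^d)$ with $h=0$ and $\nabla h=\nu$ on $K$.

Choose a bounded open set $U\supset K$ on which $1/2\le|\nabla h|\le2$. On $U$ put $\tilde\nu=\nabla h/|\nabla h|$, and let $S=U\cap\{h=0\}$. After shrinking $U$, we have
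\[
\cH(S\setminus K)\le\eps,\qquad|g_0|(U\setminus K)\le\eps .
\]
Choose also:
\begin{itemize}
\item $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$, and $\zeta=1$ on $K$;
\item a smooth $\tilde\jmath$ with $0\le\tilde\jmath\le j_{\max}$, and $|\tilde\jmath-j|\le\eps$ on $K$;
\item $z\in\mathcal Z$ with $|z|\le1$ and $\int z\cdot dg_J\ge\gamma-\eps$.
\end{itemize}
None of these choices depends on $s$ or $\kappa$.

\emph{Step 3: the field $g_*$.}
The function $v=\zeta\tilde\jmath\,\mathbf 1_{\{h>0\}}$ is bounded and of bounded variation. We have $Dv=g_1+g_2$, where $g_1=\zeta\tilde\jmath\tilde\nu\,\cH|_S$ and $g_2\in L^1$. By Step 2, $\|g_1-g_J\|_1=O(\eps)$.

The Hahn--Banach theorem gives a vector measure $b$ with $\|b\|_1=\gamma$ that agrees with $g_J$ on $\mathcal Z$. Thus $g_J-b\in\cG$. Let $\varrho$ be a smooth, compactly supported probability density with $\|g_2-\varrho\ast g_2\|_1\le\eps$, and define
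\begin{align*}
g_*&=Dv+\varrho\ast(g_J-b-Dv)\\
&=g_1+(g_2-\varrho\ast g_2)+\varrho\ast(g_J-g_1)-\varrho\ast b .
\end{align*}
The first line shows that $g_*\in\cG$, and the second that $\|g_*\|_1\le T+O(\eps)$.

The field $g_*-Dv$ lies in $L^2$, so $\|g_*-Dv\|\to0$ as $s\to0$. The jump part of $D(v-u_0)$ is $g_1-g_J$, and the jumps of $v-u_0$ are bounded. Hence $\|\mu_{v-u_0}\|_1=O(\eps)$. Lemma~\ref{lem:edge} now gives, for small $s$,
\begin{equation}\label{eq:star}
\|g_*-g_0\|=O(\sqrt\eps),\qquad\|g_*\|_1\le T+O(\eps).
\end{equation}

\emph{Step 4: the functional $L$.}
For $x\in U$ define
\[
\Psi(x,\tau)=\zeta(x)\chi(\tau)\Big[z(x)+\big(1-\tilde\jmath(x)\,p(\tilde\nu(x),\tau)\,\chi(\tau)\big)\tilde\nu(x)\Big],
\]
and put $\Psi=0$ for $x\notin U$. Let $Y_s(x)=\Psi(x,h(x)/s)$. By \eqref{eq:small}, at every point,
\begin{equation}\label{eq:unit}
|Y_s-z|\le\zeta\chi\,|1-\tilde\jmath p\chi|+(1-\zeta\chi)|z|\le1 .
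\end{equation}
Also $|Y_s|\le2\zeta\chi(h/s)$, so the coarea formula gives
\begin{equation}\label{eq:l2}
\limsup_{s\to0}\frac1s\int|Y_s|^2dx\le4\int\chi^2d\tau\int_S\frac{\zeta^2}{|\nabla h|}\,d\cH\le8\,(\cH(\Gamma)+1)\int\chi^2d\tau .
\end{equation}
This bound does not depend on $\eps$.

Let $V$ be a real Schwartz function with $\hat V=1$ for $|\omega|\le\Omega/2$ and $\hat V=0$ for $|\omega|\ge\Omega$. Put $Z_s(x)=\int V(y)Y_s(x-sy)\,dy$. We claim that $\|Z_s-Y_s\|_\infty\to0$. The functions $\Psi$ and $\nabla h$ are bounded and uniformly continuous. Hence
\[
Y_s(x-sy)-\Psi\big(x,h(x)/s-y\cdot\nabla h(x)\big)\to0,
\]
uniformly in $x$ and locally uniformly in $y$. As a function of $y$, the second term has spectrum in the ball of radius $4\Omega_1=\Omega/2$. Its integral against $V$ is therefore its value at $y=0$, which is $Y_s(x)$. Since $V$ is integrable, the claim follows.

Define $L(g)=(1+\eps)^{-1}\int Z_s\cdot dg$. The spectrum of $Z_s$ lies in $\{s|\omega|\le\Omega\}$, so Parseval's identity defines $L$ on all fields with $\|g\|<\infty$. Together with \eqref{eq:l2}, it gives, for small $s$,
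\[
|L(g)|\le e^{\Omega^2/2}s^{-1/2}\|Z_s\|_{L^2}\|g\|=O(\|g\|).
\]
For $g\in\cG$ we have $\int Z_s\cdot dg=\int(Z_s-z)\cdot dg$. By \eqref{eq:unit} and the claim, $|Z_s-z|\le1+\eps$ for small $s$. Thus $L(g)\le\|g\|_1$.

\emph{Step 5: the values of $L$ on translates of $g_0$.}
Let $|y|\le1$ and let $s$ be small. Then
\[
L(\delta_{sy}\ast g_0)=\int Y_s(x+sy)\cdot dg_0(x)+O(\eps).
\]
The integrand vanishes outside $U$, and $U\setminus K$ contributes $O(\eps)$. On $K$ it converges uniformly to $\Psi(x,y\cdot\nu)$. Replacing $\tilde\jmath$ by $j$ and $K$ by $\Gamma$ costs another $O(\eps)$. With $\tau=y\cdot\nu(x)$, we get
\[
L(\delta_{sy}\ast g_0)=\int_\Gamma\Big[j\,(1+z\cdot\nu)\chi(\tau)-j^2p(\nu,\tau)\chi(\tau)^2\Big]d\cH+O(\eps).
\]
Up to order $N$ in $\tau$, the integrand has the same Taylor expansion as
\[
j\,(1+z\cdot\nu)-j^2\Big[\beta\big(\phi(0)-\phi(\tau)\big)+c_1\sum_{i=2}^Na_i(\nu)\tau^i\Big].
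\]
By the choice of $z$ and $\beta$, we have $\int_\Gamma j(1+z\cdot\nu)\,d\cH=T+O(\eps)$ and $T=\beta\phi(0)\|\mu\|_1$. So the constant terms cancel up to $O(\eps)$. Put $L_0=L-\beta\langle\cdot,g_0\rangle$. By \eqref{eq:auto},
\begin{equation}\label{eq:L0}
L_0(\delta_{sy}\ast g_0)=-c_1\sum_{i=2}^N\int a_i(\nu)(y\cdot\nu)^i\,d\mu+\psi(y)+O(\eps),
\end{equation}
where the Taylor remainder satisfies $\psi(0)=0$ and $|\nabla^2\psi(y)|=O(|y|^{N-1})$.

At $y=0$ we obtain $L_0(g_0)=O(\eps)$ and $L(g_0)=T+O(\eps)$. By \eqref{eq:star},
\begin{equation}\label{eq:touch}
L(g_*)\ge\|g_*\|_1-O(\sqrt\eps).
\end{equation}
Let $G=\kappa\ast g_0$. Then $\Pi G=G-\alpha g_0$ with $|\alpha|\le2$, and so $L(\Pi G)=L_0(\Pi G)=L_0(G)+O(\eps)$. Integrating \eqref{eq:L0} against $\kappa$ and using \eqref{eq:ai}, we find
\begin{equation}\label{eq:neg}
L(\Pi G)=-c_1M(\kappa)+O\big(R^{N+1}[\kappa]+\eps\big).
\end{equation}

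Finally, for $|\xi|\le\Omega$, Taylor's formula gives
\[
\hat\kappa(\xi\nu/s)=\sum_{i=2}^N\frac{(-\mathrm{i}\xi)^i}{i!}\,m_i(\nu)+O\big(R^{N+1}[\kappa]\big).
\]
The functions $F=|\hat\kappa(\cdot/s)|^2$ are bounded and equicontinuous. By Lemma~\ref{lem:edge}, for small $s$,
\[
\|G\|=O\big(M(\kappa)+R^{N+1}[\kappa]+\eps\big).
\]
With \eqref{eq:neg}, this proves \eqref{eq:c2} with $O(\eps)$ in place of $\eta$, for constants $c_0,C_0$ that do not depend on $\eps$. In view of \eqref{eq:star} and \eqref{eq:touch}, it remains to take $\eps$ small in terms of $\eta$, and then $s_0$ small.
\end{IEEEproof}

\section{Proof of Proposition~\ref{pro:track}}\label{app:track}
\begin{IEEEproof}
Let $k\in\cK$ and $G=(k-k_0)\ast g_0$. By \eqref{eq:c2} and \eqref{eq:tail}, the functional $L$ associated with $k$ satisfies
\begin{equation}\label{eq:c3}
-L(\Pi G)\ge c_0\big(\|G\|+M(k-k_0)\big)-2\eta .
\end{equation}
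Since $|L(\Pi G)|\le C_0e(k)$, every $k\in\cK$ satisfies
\begin{equation}\label{eq:equiv}
\|G\|+M(k-k_0)\le\big(C_0e(k)+2\eta\big)/c_0 .
\end{equation}
Put $A=2C_0^2/c_0\ge2C_0$ and $q=1-A^{-2}\ge3/4$. Let $k^+$ be the result of one iteration from $k$ with a weight $\lambda\ge\lambda_{\min}$. We claim that, if $\eps_0$ is small enough,
\begin{equation}\label{eq:claim}
e(k)\le A\lambda\quad\Longrightarrow\quad e(k^+)\le qA\lambda .
\end{equation}
This suffices. By \eqref{eq:theta}, every kernel in $\cK$ has $e\le C_0\theta$, so $e(k^0)\le A\lambda_0$. Since $\lambda_{t+1}\ge q\lambda_t$, induction gives $e(k^t)\le A\lambda_t$ for all $t$. Then \eqref{eq:equiv} gives the proposition.

If $\lambda>\eps_0$, the claim follows from $e(k^+)\le C_0\theta\le qA\lambda$. So let $\lambda\le\eps_0$. Below, implied constants depend only on $c_0$ and $C_0$, and error terms between fields are measured in $\|\cdot\|$. Write $e=e(k)$ and $\Pi G=G-\alpha g_0$. Then $|\alpha|\le\theta$ and, by \eqref{eq:equiv}, $|\alpha|\,\|g_0\|\le\|G\|=O(\lambda)$.

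\emph{The image step.}
Let $g$ be its output. We compare $g$ with $g'=(1-\alpha)g_*$. By \eqref{eq:theta},
\begin{equation}\label{eq:res}
k\ast g'-Df=G-\alpha\,k\ast g_0+O(\eta)=\Pi G+O(\eps_0\lambda).
\end{equation}
Put $w=g-g'$ and $\rho=k\ast g-Df$. By \eqref{eq:res}, $k\ast w=\rho-\Pi G+O(\eps_0\lambda)$. Using \eqref{eq:c1}, \eqref{eq:theta}, \eqref{eq:c3} and $\|G\|\ge e$, we obtain
\begin{align*}
\|g\|_1-\|g'\|_1&\ge L(w)-2\eta\\
&=L(\rho)-L(\Pi G)+O\big(\eps_0(\lambda+\|w\|)\big)\\
&\ge-C_0\|\rho\|+c_0e-O\big(\eps_0(\lambda+\|w\|)\big).
\end{align*}
Insert this and \eqref{eq:res} into \eqref{eq:three}. Since $2C_0\lambda\|\rho\|-\|\rho\|^2\le C_0^2\lambda^2$, we get
\[
(1-\theta)^2\|w\|^2\le e^2-2c_0\lambda e+C_0^2\lambda^2+O\big(\eps_0\lambda(\lambda+\|w\|)\big).
\]
This shows first that $\|w\|=O(\lambda)$, and then that
\begin{equation}
\|w\|^2\le e^2-2c_0\lambda e+C_0^2\lambda^2+O(\eps_0\lambda^2).
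\end{equation}
The quadratic on the right is convex in $e$. At the endpoints of $[0,A\lambda]$ it equals $C_0^2\lambda^2$ and $(A^2-3C_0^2)\lambda^2$. As $A\ge2C_0$ and $C_0\ge1$, it follows that
\begin{equation}\label{eq:w}
\|w\|\le\big(\sqrt{A^2-3}+O(\eps_0)\big)\lambda .
\end{equation}

\emph{The kernel step.}
We have $g=g_0+O(\eps_0)$, so $g\ne0$. Write the minimizer in \eqref{eq:kstep} as $mk^+$, and put $c=1/(1-\alpha)$. Because the normalization is delayed, the kernel $ck_0$ is feasible. Its residual is
\[
ck_0\ast g-Df=ck_0\ast w+k_0\ast g_*-Df,
\]
which has norm at most $\|w\|+O(\eps_0\lambda)$. The field $mk^+\ast g$ is the projection of $Df$ onto a convex set that contains $ck_0\ast g$. Therefore
\begin{equation}\label{eq:proj}
\|(mk^+-ck_0)\ast g\|\le\|w\|+O(\eps_0\lambda).
\end{equation}
Let $G^+=(k^+-k_0)\ast g_0$. Since $cg=g_*+cw=g_0+O(\lambda)$, \eqref{eq:theta} gives
\begin{equation}\label{eq:split}
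(mk^+-ck_0)\ast g=(m-c)\,k^+\ast g+G^++O(\eps_0\lambda),\qquad k^+\ast g=g_0+O(\eps_0).
\end{equation}
By \eqref{eq:proj}, \eqref{eq:split} and \eqref{eq:equiv} applied to $k^+$, we have $|m-c|=O(\lambda+e(k^+))$. Now apply $\Pi$ to \eqref{eq:split}. As $\Pi g_0=0$,
\[
e(k^+)\le\|w\|+O\big(\eps_0(\lambda+e(k^+))\big).
\]
With \eqref{eq:w}, this gives $e(k^+)\le(\sqrt{A^2-3}+O(\eps_0))\lambda$. Since $(qA)^2>A^2-2$, the claim \eqref{eq:claim} holds for small $\eps_0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{the:main}}\label{app:main}
\begin{IEEEproof}
We first show that there are an even $N\ge2$ and $\eps'>0$ with the following property. If two probability measures $k,k'$ on the closed unit ball satisfy
\begin{equation}\label{eq:mom}
\Big\|\int(y\cdot\nu)^i\,d(k-k')(y)\Big\|_{L^2(\mu)}\le\eps'\qquad\text{for }1\le i\le N,
\end{equation}
then $\int W_1(k_\nu,k'_\nu)\,d\mu\le\eps$ and, under (D), also $W_1(k,k')\le\eps$.

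Suppose not. By weak compactness, there is a limit pair for which the left side of \eqref{eq:mom} vanishes for every $i$, while one of these distances is at least $\eps$. For $\mu$-almost every $\nu$, the projections $k_\nu$ and $k'_\nu$ have the same moments, so they coincide. Under (D), the homogeneous polynomials $\nu\mapsto\int(y\cdot\nu)^i\,d(k-k')$ vanish identically. All moments of $k$ and $k'$ then agree, so $k=k'$. In both cases we have a contradiction.

Apply Propositions~\ref{pro:cert} and~\ref{pro:track} with this $N$. This fixes $\Omega$, $q$, $\eps_0$ and $C$. For $R$ with $(\Omega R)^2\le\eps_0$, set
\[
\eta=C_0R^{N+1},\qquad\lambda_{\min}=\eta/\eps_0,\qquad r_0=Rs_0(\eta).
\]
Condition \eqref{eq:tail} holds because $[\kappa]\le1$. When $\lambda_t=\lambda_{\min}$, we obtain $M(k^t-k_0)\le CC_0R^{N+1}/\eps_0$.

Rescale $k^t$ and $k_0$ to the unit ball. The $i$th directional moment of their difference is $R^{-i}m_i$. For $i\le N$, its norm is at most $CC_0R/\eps_0$. Fix $R$ so small that this is at most $\eps'$. Then \eqref{eq:mom} holds, and scaling back proves the theorem.
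\end{IEEEproof}

\section{Proof of Theorem~\ref{the:taps}}\label{app:taps}
\begin{IEEEproof}
We use the classical device of testing a nonnegative measure against a nonnegative polynomial that vanishes on the true atoms (see, \emph{e.g.}, \cite{dCG}).

Let $k\in\cK$ and $\kappa=k-k_0$. Denote by $\bar k,\bar k_0,\bar\kappa$ the measures rescaled to the unit ball, and by $y_1,\dots,y_\ell$ the atoms of $\bar k_0$. Their number is bounded in terms of $\Delta$ and $d$. Take $N$ to be twice this bound. Define
\[
P(y)=\prod_{a}|y-y_a|^2,\qquad P_a(y)=\prod_{b\ne a}\frac{|y-y_b|^2}{|y_a-y_b|^2}.
\]
Let $|\nabla^2\psi|\le1$ on the unit ball. Since $\bar\kappa$ annihilates affine functions, we may assume that $\psi(0)=0$ and $\nabla\psi(0)=0$. The polynomial
\[
H(y)=\sum_aP_a(y)\Big[\psi(y_a)+\big(\nabla\psi(y_a)-\psi(y_a)\nabla P_a(y_a)\big)\cdot(y-y_a)\Big]
\]
has the same value and gradient as $\psi$ at every $y_a$. Both $H$ and $P$ have degree at most $N$, and their coefficients are bounded in terms of $\Delta$ and $d$. On the unit ball,
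\[
|\psi(y)-H(y)|\le C\min_a|y-y_a|^2\le C'P(y),
\]
because all atoms but the nearest are at distance at least $\Delta/2$ from $y$. Now $\bar k\ge0$, and both $\psi-H$ and $P$ vanish on the support of $\bar k_0$. Hence
\[
\Big|\int\psi\,d\bar\kappa\Big|\le\Big|\int H\,d\bar\kappa\Big|+C'\int P\,d\bar\kappa .
\]
So $[\kappa]$ is at most a constant times the largest absolute value of a moment of $\bar\kappa$ of order at most $N$. By (D), $\|\cdot\|_{L^2(\mu)}$ is a norm on the homogeneous polynomials of each degree. The moments of $\bar\kappa$ of order $i$ are therefore $O(R^{-i}\|m_i\|_{L^2(\mu)})$. We conclude that
\begin{equation}\label{eq:atoms}
[\kappa]\le C_2R^{-N}M(\kappa),
\end{equation}
where $C_2$ depends only on $u_0$ and $\Delta$.

Apply Propositions~\ref{pro:cert} and~\ref{pro:track} with this $N$. Fix $R$ with $(\Omega R)^2\le\eps_0$ and $C_0C_2R\le c_0$. By \eqref{eq:atoms}, condition \eqref{eq:tail} then holds for every $\eta>0$. Given $\lambda_{\min}$, take $\eta=\eps_0\lambda_{\min}$ and $r_0=Rs_0(\eta)$. If $\|Dn\|\le\eta$, Proposition~\ref{pro:track} gives $M(k^t-k_0)\le C\lambda_t$ for all $t$. The theorem follows from \eqref{eq:atoms} and \eqref{eq:w1}, after enlarging $C$.
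\end{IEEEproof}

\end{document}
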